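# Sampling on Unions of Shifted Lattices by Long Division

Claude

*Autonomous unpublished manuscript*

**Abstract**

Behmard, Faridani and Walnut showed that a bandlimited function on a locally compact abelian group can be recovered recursively from its samples on finitely many shifted lattices, provided that its bandregion is admissible for the lattices and the shifts satisfy a non-vanishing condition. We give a short proof of this theorem in its full generality. The function is divided by a trigonometric polynomial, one leading term at a time, and the classical sampling theorem is applied to the remainder. This removes the case analysis of the original proof and its use of an auxiliary result on undersampled functions. Both decompositions found by these authors are instances of the same division.

*Key words and phrases:* Shannon sampling, non-periodic sampling, unions of lattices, division with remainder, locally compact abelian groups.

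*2020 AMS Mathematics Subject Classification:* 94A20, 43A25

## 1 Introduction

By the classical sampling theorem, a function whose frequencies lie in a fundamental domain of a reciprocal lattice $H^\perp$ is determined by its values on any coset of the lattice $H$. See Shannon [8] for the real line and Kluvánek [4] for locally compact abelian groups. Larger sets of frequencies can be handled with several cosets of one lattice [3, 5], or with cosets of different lattices [1, 2, 9]. This paper concerns the main sampling theorem of Behmard, Faridani and Walnut [2, Theorem 4.7], stated below as Theorem 4.3.

That theorem removes one coset $M=x_0+H$ at a time. Let $R$ be a fundamental domain of $H^\perp$, let $\eta\in H^\perp$, and let $\hat f$ vanish outside $K=R\cup(\eta+K')$. Suppose that $K'\subseteq K$ and that finitely many of the sets $R,\ \eta+R,\ 2\eta+R,\dots$ cover $K'$. The essential point is to show that

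$$f(x)=S_Mf(x)+\bigl(1-e^{2\pi i\langle x-x_0,\eta\rangle}\bigr)h(x), \tag{1}$$

where $S_Mf$ is the sampling series of $f$ on $M$ and $\hat h$ vanishes outside $K'$. Behmard and Faridani [1] introduced this recursion in the case $K'\subseteq R$.

In [2] the general case of (1) rests on three results.

- The first is a decomposition of $f$ [2, Theorem 3.2]. Its Fourier transform is written down by explicit sums and verified in five cases.
- The second states that $S_Mf$ is continuous, is square integrable and interpolates $f$, although $f$ is undersampled [2, Corollary 2.5]. Its proof is in [1].
- The third is a factorization of functions vanishing on $M$ [2, Corollary 4.2]. It is derived from the first, and the second allows it to be applied to $f-S_Mf$.

We use none of these. Instead we divide $f$ itself by $1-e^{2\pi i\langle x-x_0,\eta\rangle}$ as one divides polynomials, cancelling leading terms until the remainder has its frequencies in $R$. No formula for the quotient is needed, so there are no cases to verify. The divisor vanishes on $M$, so the remainder has the same samples there as $f$, and by the classical theorem it equals $S_Mf$. This proves (1) and the convergence of $S_Mf$ at once. Apart from elementary properties of the Fourier transform, the classical theorem is the only result we quote.

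A single cancellation of this kind is well known. It is the proof of the second, easier decomposition in [2, Theorem 3.3]. It is also used by Lee [6, proofs of Theorems 1 and 2] and by Lee and Walnut [7, Lemma 9] to combine exponential Riesz bases. In those arguments the hypotheses ensure that one cancellation moves all the excess frequencies into the target set. Our contribution is to observe that repeating it along a chain of sets gives the general case, and that dividing before sampling makes the other two results unnecessary. The passage from (1) to the reconstruction algorithm is that of [1, 2]. We know of no earlier proof of the full theorem other than the one in [2].

Section 2 fixes notation and states the classical theorem. In §3 we carry out the division and recover both decompositions of [2]. The sampling theorem is proved in §4.

## 2 Basic definitions and facts

Let $G$ be a locally compact abelian group with dual group $\widehat G$. The character corresponding to $\xi\in\widehat G$ is written $e_\xi(x)=e^{2\pi i\langle x,\xi\rangle}$. The Haar measures $m_G$ and $m_{\widehat G}$ are normalized so that the Fourier transform $\hat f(\xi)=\int_G f\,\overline{e_\xi}\,dm_G$ extends to a unitary map of $L_2(G)$ onto $L_2(\widehat G)$.

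For a measurable set $E\subseteq\widehat G$ of finite measure, let $B(E)$ be the vector space of continuous functions $f\in L_2(G)$ with $\hat f=0$ a.e. outside $E$. We need two facts about these spaces.

**(A)** If $u\in B(E)$ and $\gamma\in\widehat G$, then $e_\gamma u\in B(\gamma+E)$. Indeed, the Fourier transform of $e_\gamma u$ is $\hat u(\xi-\gamma)$.

**(B)** If $f\in B(E)$ and $F\subseteq E$ is measurable, then there is $u\in B(E\setminus F)$ with $f-u\in B(F)$. Indeed, the function equal to $\hat f$ on $E\setminus F$ and to zero elsewhere lies in $L_1\cap L_2$, since $E$ has finite measure. Its inverse Fourier transform $u$ is therefore continuous and square integrable.

**Definition 2.1** A *lattice* is a closed discrete subgroup $H$ of $G$ whose annihilator $H^\perp=\{\eta\in\widehat G: e_\eta=1\text{ on }H\}$ is discrete. A *fundamental domain* of $H^\perp$ is a measurable set $R\subseteq\widehat G$ containing exactly one point of each coset of $H^\perp$. Given $H$, $R$ and a coset $M=x_0+H$, the *sampling series* of a function $f$ is

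$$S_Mf(x)=\sum_{z\in M}f(z)\,\varphi_R(x-z),\qquad \varphi_R(x)=\frac1{m_{\widehat G}(R)}\int_R e_\xi(x)\,dm_{\widehat G}(\xi).$$

As in [2], the formula for $\varphi_R$ takes $0<m_{\widehat G}(R)<\infty$ as understood.

**Theorem 2.2 (Classical sampling theorem [4])** *Let $H$ be a lattice, $R$ a fundamental domain of $H^\perp$, and $M=x_0+H$. If $g\in B(R)$, then $S_Mg$ converges to $g$ uniformly and in $L_2(G)$.*

The theorem is usually stated for $x_0=0$. The form above results from applying that case to $g(\cdot+x_0)\in B(R)$.

## 3 A single decomposition

The method is already visible for the bandregion of [2, Example 3.1].

**Example 3.1** Let $G=\mathbb R$ and $w(x)=e^{2\pi ix}$. A function $f\in B([0,3))$ is a quadratic polynomial $g_0+g_1w+g_2w^2$ with coefficients $g_k\in B([0,1))$. Put $P=1-w^{-1}$. Subtracting $P$ times the leading term $g_2w^2$ leaves $g_0+(g_1+g_2)w$. Subtracting $P$ times the new leading term leaves $g_0+g_1+g_2$, which belongs to $B([0,1))$.

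In general, an increasing chain of sets takes the place of the degree.

**Theorem 3.2** *Let $E_0\subseteq E_1\subseteq\dots\subseteq E_n$ be measurable subsets of $\widehat G$ of finite measure. Let $P=1+\sum_{\gamma\in\Gamma}c_\gamma e_\gamma$, with $\Gamma\subseteq\widehat G$ finite and $c_\gamma\in\mathbb C$. Suppose that*

$$\gamma+(E_k\setminus E_{k-1})\subseteq E_{k-1}\qquad\text{for }\gamma\in\Gamma,\quad k=1,\dots,n. \tag{2}$$

*Then every $f\in B(E_n)$ can be written as $f=g+Pq$ with $g\in B(E_0)$ and $q\in B(E_n\setminus E_0)$.*

*Proof.* For $n=0$ take $g=f$ and $q=0$. For $n>0$, (B) provides $u\in B(E_n\setminus E_{n-1})$ with $f-u\in B(E_{n-1})$. By (A) and (2),

$$f-Pu=(f-u)-\sum_{\gamma\in\Gamma}c_\gamma e_\gamma u\ \in\ B(E_{n-1}).$$

By induction $f-Pu=g+Pq'$ with $g\in B(E_0)$ and $q'\in B(E_{n-1}\setminus E_0)$. Take $q=q'+u$. ∎

**Corollary 3.3** *Let $K,R\subseteq\widehat G$ be measurable sets of finite measure, and let $\eta\in\widehat G$. Suppose that, for some $n\ge0$,*

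$$(K\setminus R)-\eta\subseteq K\subseteq\bigcup_{l=0}^{n}(l\eta+R). \tag{3}$$

*Then for each $c\in\mathbb C$ and $f\in B(K)$ there are $g\in B(K\cap R)$ and $q\in B(K\setminus R)$ with $f=g+(1-c\,e_{-\eta})q$.*

*Proof.* Put $E_k=K\cap\bigcup_{l=0}^k(l\eta+R)$, so that $E_0=K\cap R$ and $E_n=K$. For $k\ge1$, a point $\xi\in E_k\setminus E_{k-1}$ lies in $K\setminus R$ and in $k\eta+R$. Hence $\xi-\eta$ lies in $K$ and in $(k-1)\eta+R$, and so in $E_{k-1}$. This is (2) for $\Gamma=\{-\eta\}$. ∎

**Remark 3.4** These statements contain both decompositions of [2]. In each of them $R$ is a fundamental domain of $H^\perp$.

In [2, Theorem 3.2] one has $K=\bigcup_{l=0}^n\tilde K_l$, where $\tilde K_0\subseteq R$, $\tilde K_l\subseteq\eta+\tilde K_{l-1}$, and $0,\eta,\dots,n\eta$ are distinct elements of $H^\perp$. Then $\tilde K_l\subseteq l\eta+R$, so $K\cap R=\tilde K_0$, $K\setminus R=\bigcup_{l=1}^n\tilde K_l$, and (3) holds. Corollary 3.3 with $c=1$ gives the decomposition asserted there, $f=f_0+(e_{-\eta}-1)f_1$, with $f_0=g$ and $f_1=-q$.

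In [2, Theorem 3.3] one has $K=K_0\cup K_1$, where $K_0=\bigcup_{\gamma\in\Gamma}(\gamma+R)$, $K_1\subseteq R$, and $\Gamma$ is a finite subset of $H^\perp\setminus\{0\}$. This is our Theorem 3.2 with $n=1$, $E_0=K_0$ and $E_1=K$.

## 4 Applications and an example

We first identify the remainder in Corollary 3.3 as a sampling series.

**Theorem 4.1** *Let $H$ be a lattice, $R$ a fundamental domain of $H^\perp$, $\eta\in H^\perp$, and $M=x_0+H$. Let $K',K\subseteq\widehat G$ be measurable sets such that, for some $n\geq1$,*

$$K'\subseteq K\subseteq R\cup(\eta+K'),\qquad K'\subseteq\bigcup_{l=0}^{n-1}(l\eta+R). \tag{4}$$

*If $f\in B(K)$, then $S_Mf$ converges uniformly and in $L_2(G)$, and there is $h\in B(K')$ such that (1) holds for all $x\in G$.*

*Proof.* By (4) we have $(K\setminus R)-\eta\subseteq K'\subseteq K\subseteq\bigcup_{l=0}^n(l\eta+R)$. Thus $K$ has finite measure and satisfies (3). Put $w(x)=e_\eta(x-x_0)$. Corollary 3.3 with $c=e_\eta(x_0)$ gives $g\in B(R)$ and $q\in B(K\setminus R)$ such that

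$$f=g+(1-\overline w)q=g+(1-w)h,\qquad h=-\overline w\,q.$$

By (A), $h\in B(K')$. Since $w=1$ on $M$, the series $S_Mf$ and $S_Mg$ agree term by term. By Theorem 2.2 they converge to $g$, uniformly and in $L_2(G)$. ∎

If $f$ vanishes on $M$, then $S_Mf=0$ and we obtain the factorization of [2, Corollary 4.2]. For general $f$, equation (1) can be solved for $h$ on any set $M'$ on which $w\ne1$. So if the functions in $B(K')$ can be recovered from their samples on such a set $M'$, then those in $B(K)$ can be recovered from their samples on $M\cup M'$. This is [2, Theorem 4.3].

The following definition describes sets to which Theorem 4.1 can be applied repeatedly.

**Definition 4.2** For $j=1,\dots,N$ let $H_j$ be a lattice and $R_j$ a fundamental domain of $H_j^\perp$. A set $K\subseteq\widehat G$ is *admissible* for these data if there are sets $K_1,\dots,K_N$ with $K_1=R_1$ and $K_N=K$, and for each $j=2,\dots,N$ an element $\eta_j\in H_j^\perp$ and an integer $n_j\ge1$, such that

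$$K_{j-1}\subseteq K_j=R_j\cup(\eta_j+K_{j-1}),\qquad K_{j-1}\subseteq\bigcup_{l=0}^{n_j-1}(l\eta_j+R_j).$$

The sets $K_j$ are then measurable and of finite measure. The definition in [2, Definition 4.5] requires in addition that $0,\eta_j,\dots,n_j\eta_j$ be distinct. We do not need this, and every set admissible in the sense of [2] is admissible here.

**Theorem 4.3 (Behmard, Faridani and Walnut [2, Theorem 4.7])** *Let $K$ be admissible, with $H_j,R_j,K_j,\eta_j$ as in Definition 4.2. Let $M_j=x_j+H_j$ for $j=1,\dots,N$, and let $S_{M_j}$ be formed with $R_j$. Suppose that for $j=2,\dots,N$ the function*

$$P_j(x)=1-e^{2\pi i\langle x-x_j,\eta_j\rangle}$$

*has no zero in $M_1\cup\dots\cup M_{j-1}$. Then for every $f\in B(K)$ there are $f_j\in B(K_j)$ such that, at every point of $G$,*

$$f_N=f,\qquad f_j=S_{M_j}f_j+P_jf_{j-1}\quad(j=2,\dots,N),\qquad f_1=S_{M_1}f_1. \tag{5}$$

*These equations reconstruct $f$ from its values on $M_1\cup\dots\cup M_N$.*

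*Proof.* Put $f_N=f$. For $j=N,\dots,2$ apply Theorem 4.1 to $f_j$, with the sets $K_{j-1}\subseteq K_j$ and the coset $M_j$, and let $f_{j-1}$ be the resulting function $h$. At the end $f_1\in B(R_1)$, so $f_1=S_{M_1}f_1$ by Theorem 2.2. This proves (5).

Suppose that $f_j$ is known on $M_1\cup\dots\cup M_j$, as it is for $j=N$. Then $S_{M_j}f_j$ is known on all of $G$. If $j\ge2$, we also know

$$f_{j-1}(z)=\frac{f_j(z)-S_{M_j}f_j(z)}{P_j(z)},\qquad z\in M_1\cup\dots\cup M_{j-1}. \tag{6}$$

The samples of $f$ therefore yield $S_{M_N}f_N,\dots,S_{M_1}f_1$ in turn, and by (5)

$$f=\sum_{j=1}^N\Bigl(\prod_{k=j+1}^NP_k\Bigr)S_{M_j}f_j, \tag{7}$$

where the empty product is $1$. ∎

Equations (6) and (7) are [2, Algorithm 4.8] with the recursion written out. They have the form of Newton's interpolation scheme, with cosets as nodes and (6) as the divided difference.

**Example 4.4** (cf. [2, Example 4.6]) Let $G=\mathbb R$ and $a_1,\dots,a_N>0$. Take $H_j=a_j^{-1}\mathbb Z$, $R_j=[0,a_j)$ and $\eta_j=a_j$. The intervals $K_j=[0,a_1+\dots+a_j)$ satisfy Definition 4.2 with $n_j=\lceil(a_1+\dots+a_{j-1})/a_j\rceil$, which is the number of steps in the division by $P_j$. The zero set of $P_j$ is exactly $M_j$. Hence (6) and (7) recover every $f\in B([0,a_1+\dots+a_N))$ from its samples on the cosets $x_j+a_j^{-1}\mathbb Z$ whenever these cosets are pairwise disjoint.
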